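# The Worst-Case Rate of On- and Off-Policy Natural Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

On tabular problems, the error of the natural policy gradient method after $k$ updates is $O(1/k)$, regardless of the number of states. Iwaki and Asada (2017) proposed to take the gradient on a mixture of on- and off-policy states while keeping the on-policy metric. We determine what this does to the convergence rate, for exact gradients and any constant step size. For every strict mixture, the policy still improves monotonically and its return converges to the optimum. However, the worst-case error over environments and behavior policies becomes $\Theta\big(\gamma^{\sqrt{2\log^* k}}\big)$, where $\gamma$ is the discount factor and $\log^*$ is the iterated logarithm. Ordinary experience replay already causes a non-elementary slowdown. On a problem with $N+3$ states, reaching accuracy of order $1/N$ takes a tower of exponentials of height $N-O(1)$, however small the share of replayed data is.

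## 1. Introduction

A policy optimization method in reinforcement learning should make good use of its data and should reach a good policy in a reasonable number of updates.

The natural policy gradient (NPG) method (Kakade, 2001) meets the second demand in a strong form. For tabular softmax policies, its error is $O(1/k)$ with no dependence on the number of states or on how rarely they are visited (Agarwal et al., 2021).

The usual way to meet the first demand is experience replay (Lin, 1992). Iwaki and Asada (2017) derived a policy improvement bound for a surrogate objective with weight $\alpha$ on on-policy states and weight $1-\alpha$ on off-policy states. They interpreted its optimization as an off-policy NPG method, and tested it within trust region policy optimization (TRPO; Schulman et al., 2015). Their method has an unusual feature: the gradient is averaged over the mixture, but the Fisher matrix is averaged over on-policy states only.

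This paper asks whether off-policy NPG keeps the convergence rate of NPG, at least when $\alpha$ is close to one. It does not, for any $\alpha<1$. The mismatch gives each state a hidden step size, equal to a ratio of visitation frequencies. A large update at one state then causes an exponentially larger update at the next, and the policy can lock onto a wrong action. We prove upper and lower bounds on the resulting error that match up to constant factors. We also show that the slowdown occurs with a sliding buffer, with an unlimited buffer, and with a fixed uniform behavior policy.

## 2. Preliminaries

Let $(\mathcal S,\mathcal A,\mathcal P,\mathcal R,\nu,\gamma)$ be a finite Markov decision process (MDP) with rewards in $[0,1]$, initial distribution $\nu$ and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. For a policy $\pi$, we write $V^\pi,Q^\pi,A^\pi$ for its value, action value and advantage functions, and $\eta(\pi)=\nu^\top V^\pi$ for its return. Stars denote optimal quantities.

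The discounted state distribution $\rho^\pi(s)=\sum_t\gamma^t\Pr(s_t=s\mid\pi)$ has total mass $H$. We discard unreachable states, so $\rho^\pi>0$ whenever $\pi$ has full support. An MDP has *depth* $N$ if, from time $N$ on, every trajectory is in an absorbing state $\bot$ with zero reward.

We use softmax policies $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, and abbreviate the quantities of $\pi_k=\pi_{\theta_k}$ by $V_k,Q_k,A_k,\rho_k$. Given a behavior policy $\beta_k$, the surrogate of Iwaki and Asada is

$$
L_k(\theta)=\sum_s\mu_k(s)\sum_a\pi_\theta(a|s)A_k(s,a),\qquad \mu_k=\alpha\rho_k+(1-\alpha)\rho^{\beta_k}.
$$

Let $F_k=\sum_{s,a}\rho_k(s)\pi_k(a|s)\nabla\log\pi_k(a|s)\nabla\log\pi_k(a|s)^\top$ be the on-policy Fisher matrix. *Off-policy NPG* with step size $\tau>0$ is

$$
\theta_0=0,\qquad \theta_{k+1}=\theta_k+\tau F_k^\dagger\nabla L_k(\theta_k).\tag{1}
$$

The direction in (1) is the search direction of their TRPO with experience replay. It is also the steepest ascent direction for their mixture metric $\alpha D_1+(1-\alpha)\sqrt{D_1D_2}$, where $D_1$ and $D_2$ are the expected Kullback–Leibler divergences from $\pi_k$ and from $\beta_k$ to the new policy. Indeed, if $\beta_k\ne\pi_k$, then $D_2$ tends to a positive constant as the step shrinks, so to leading order the metric is a function of $D_1$ alone.

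For $\alpha=1$, Agarwal et al. (2021, Theorem 5.3 of the arXiv version) show that

$$
\eta^*-\eta(\pi_k)\le \frac{H\log|\mathcal A|}{\tau k}+\frac{H^2}{k}.\tag{2}
$$

A *replay rule* sets $\rho^{\beta_k}=\sum_{j\le k}c_{kj}\rho_j$ for probability vectors $(c_{kj})_j$, which may be chosen adaptively. It is standard that such a combination is the state distribution of a stationary policy. For an integer parameter $m\ge1$, we consider two kinds of rule.

- A *window rule* has $c_{kj}=0$ for $j<k-m$, and $c_{kk}\le1/2$ for $k\ge1$. An example is uniform replay of the last $m+1$ policies, the scheme used by Iwaki and Asada.
- A *persistent rule* has $c_{k0}\ge2^{-mk}$ for all $k$. Examples are uniform replay of the whole history, geometric forgetting, and the fixed behavior policy $\beta_k=\pi_0$.

Finally, let $T(\varepsilon)=\min\{k:\eta^*-\eta(\pi_k)\le\varepsilon\}$. We write $\exp^{(n)}$ for the $n$-fold exponential, $\operatorname{tow}(n)=\exp^{(n)}(1)$, and $\log^*x=\min\{n:\operatorname{tow}(n)\ge x\}$.

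## 3. On- and Off-Policy Convergence Guarantee

This section bounds $T(\varepsilon)$ independently of the number of states. The first lemma exposes the hidden step sizes

$$
w_k(s)=\mu_k(s)/\rho_k(s)\ge\alpha .
$$

**Lemma 1.** *For every $\alpha\in[0,1]$ and all behavior policies,*

$$
\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp\big(\tau w_k(s)Q_k(s,a)\big).\tag{3}
$$

*Moreover, $V_{k+1}\ge V_k$, $Q_{k+1}\ge Q_k$, and $\sum_s\rho_k(s)D_{\rm KL}\big(\pi_k(\cdot|s)\,\|\,\pi_{k+1}(\cdot|s)\big)\le\tau H^2$.*

*Proof.* Let $p=\pi_k(\cdot|s)$ and $\Sigma=\operatorname{diag}(p)-pp^\top$. The matrix $F_k$ is block diagonal with block $\rho_k(s)\Sigma$ at $s$, and the corresponding block of the gradient is $\mu_k(s)\Sigma Q_k(s,\cdot)$. The kernel of $\Sigma$ consists of the constant vectors, which gives (3).

Exponential tilting does not decrease the mean, so $\sum_a\pi_{k+1}(a|s)A_k(s,a)\ge0$ at every state. Monotonicity follows from the policy improvement theorem. The divergence at $s$ equals $\log\sum_ap(a)e^{\tau w_k(s)A_k(s,a)}\le\tau Hw_k(s)$, and $\sum_s\rho_k(s)w_k(s)=H$. ∎

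In the rest of this section, $\alpha>0$ and $\varepsilon\in(0,1)$. Fix a deterministic optimal policy $\pi^*$ with transition matrix $P^*$, and define

$$
U_k=V^*-V_k,\qquad Z_k(s)=\tau H\sum_{j<k}w_j(s),\qquad d=\left\lceil\frac{\log(2H/\varepsilon)}{\log(1/\gamma)}\right\rceil .
$$

The next lemma measures how long it takes to outweigh the first $j$ updates. It adapts the averaging argument of Nanda and Chen (2026) to state-dependent weights.

**Lemma 2.** *For $1\le j\le k$ and every state $s$,*

$$
U_k(s)\le\gamma(P^*U_j)(s)+\frac{Z_j(s)+\log|\mathcal A|}{\alpha\tau k}.
$$

*Proof.* Put $\lambda=\tau\sum_{i<k}w_i(s)\ge\alpha\tau k$ and $\bar Q=\lambda^{-1}\tau\sum_{i<k}w_i(s)Q_i(s,\cdot)$. By Lemma 1, $\bar Q\le Q_k(s,\cdot)$ and $\pi_k(\cdot|s)\propto e^{\lambda\bar Q}$. This distribution maximizes the mean of $\lambda\bar Q$ plus the entropy, so

$$
V_k(s)\ge\sum_a\pi_k(a|s)\bar Q(a)\ge\bar Q(\pi^*(s))-\lambda^{-1}\log|\mathcal A| .
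$$

Now substitute $Q_i(s,\pi^*(s))=V^*(s)-\gamma(P^*U_i)(s)$, and use $U_i\le H$ for $i<j$ and $U_i\le U_j$ for $i\ge j$. ∎

**Corollary 3.** *Suppose that $w_k(s)\le W$ for all $k$ and all $s$ with $U_0(s)>0$. Then*

$$
T(\varepsilon)\le R^d,\qquad R=\left\lceil\frac{2d(\tau HW+\log|\mathcal A|)}{\alpha\tau\varepsilon}\right\rceil .
$$

*Proof.* Lemma 2 gives $\|U_{Rj}\|_\infty\le\gamma\|U_j\|_\infty+\varepsilon/(2d)$. Iterate $d$ times from $j=1$, and use $\gamma^dH\le\varepsilon/2$. ∎

In general no such $W$ is available. However, the weights can be controlled along most optimal trajectories.

**Lemma 4.** *Let $(s_t)$ be a trajectory of $\pi^*$ started from $\nu$. For an integer $K\ge1$ and $\zeta>0$, put $b_0=\tau H^2K/\zeta$ and $b_{t+1}=(|\mathcal A|/\gamma)\,b_te^{b_t}$. Then*

$$
\Pr\big(Z_K(s_t)>b_t\big)\le(t+1)\zeta .
$$

*Proof.* Let $\nu_t(s)=\Pr\big(s_t=s\text{ and }Z_K(s_l)\le b_l\text{ for all }l<t\big)$. By (3), $\pi_j(a|s)\ge e^{-Z_K(s)}/|\mathcal A|$ for $j\le K$. Counting only the trajectories that contribute to $\nu_t$, we obtain

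$$
\rho_j(s)\ge\nu_t(s)\prod_{l<t}\frac{\gamma e^{-b_l}}{|\mathcal A|}=\frac{b_0}{b_t}\,\nu_t(s)\qquad(j\le K).
$$

Each $\mu_j$ has mass $H$, so $\sum_s\nu_t(s)Z_K(s)\le\tau H^2Kb_t/b_0=\zeta b_t$. By Markov's inequality, the probability that $t$ is the first index with $Z_K(s_t)>b_t$ is at most $\zeta$. Summing over the possible first indices proves the claim. ∎

Combining these results gives the convergence guarantee.

**Theorem 5 (Convergence guarantee).** *Let $\Lambda$ be an integer with*

$$
\Lambda\ge\max\{30,\ d,\ H,\ |\mathcal A|/\gamma,\ \tau,\ 1/(\alpha\tau),\ 4/\varepsilon\}.
$$

*(a) For every MDP and every sequence of behavior policies, $T(\varepsilon)\le\exp^{(d(d+3)/2)}(\Lambda)$.*

*(b) For an MDP of depth $N\ge1$ and a window rule with $m\le\Lambda$, $T(\varepsilon)\le\exp^{(N+1)}(\Lambda)$.*

*Proof.* For $K\ge30$ and a nonnegative sequence $(b_t)$,

$$
b_0\le K^8\ \text{ and }\ b_{t+1}\le Kb_te^{b_t}\text{ for all }t\quad\Longrightarrow\quad4b_t\le\exp^{(t+1)}(K).\tag{4}
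$$

This follows by induction from $4K^8\le e^K$ and from $x^2e^{x/4}\le e^x$ for $x\ge30$.

(a) Let $\zeta=\varepsilon/(4d^2H)\ge\Lambda^{-4}$. Define $k_d=\Lambda$ and $k_t=\lfloor\exp^{(t+2)}(k_{t+1})\rfloor$ for $0\le t<d$.

Fix $t<d$, and put $K=k_{t+1}$ and $x=\exp^{(t+1)}(K)$. By Lemma 4 and (4), $Z_K(s_t)\le x$ except with probability $d\zeta$. Apply Lemma 2 with $j=K$ and $k=k_t$ on this event, and use $U_{k_t}\le H$ outside it. Then

$$
\mathbb E\,U_{k_t}(s_t)\le\gamma\,\mathbb E\,U_{k_{t+1}}(s_{t+1})+Hd\zeta+\frac{2x^2}{\lfloor e^x\rfloor}.
$$

Here $Hd\zeta=\varepsilon/(4d)$, and the last term is at most $x^{-2}\le\varepsilon/(4d)$. Hence $\mathbb E\,U_{k_0}(s_0)\le\gamma^dH+\varepsilon/2\le\varepsilon$. The claim follows because $\sum_{t<d}(t+2)=d(d+3)/2$.

(b) The *level* of a state $s\ne\bot$ is the latest time at which it can be visited. Levels lie in $\{0,\dots,N-1\}$ and strictly increase along trajectories. Put $b_0=m\tau H$ and $b_{t+1}=b_te^{b_t}$. We claim that $m\tau Hw_k(s)\le b_t$ for all $k$ and all $s$ of level $t$.

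Suppose that this holds at all levels $l<t$. By (3), within $m$ updates an action probability at level $l$ changes by a factor of at most $e^{b_l}$. Summing over the paths to $s$ gives

$$
\rho_j(s)/\rho_k(s)\le\exp\Big(\sum_{l<t}b_l\Big)=b_t/b_0\qquad(k-m\le j\le k),
$$

which proves the claim.

By (4), Corollary 3 applies with $\tau HW=x:=\exp^{(N)}(\Lambda)$. Then $R\le x^5$ and $d\le\log x$, so $R^d\le e^x$. ∎

## 4. Hard Instances

We now show that the towers in Theorem 5 are necessary. All instances have two actions, *stop* and *go*, and stopping leads to $\bot$. Let $\sigma$ be the logistic function, and write

$$
p_k(s)=\pi_k(\text{go}|s)=\sigma(\phi_k(s)),\qquad G_k(s)=Q_k(s,\text{go})-Q_k(s,\text{stop}).
$$

Then (3) reads $\phi_0=0$ and $\phi_{k+1}=\phi_k+\tau w_kG_k$. Each trajectory will receive at most one nonzero reward, so $|G_k|\le1$. For $\phi\le0\le\Delta$ we have

$$
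\tfrac12e^{\phi}\le\sigma(\phi)\le e^\phi,\qquad \sigma(\phi)/\sigma(\phi-\Delta)\ge e^{\Delta/2}.\tag{5}
$$

The last inequality holds because $(\log\sigma)'\ge1/2$ on $(-\infty,0]$.

### 4.1 NPG with Experience Replay

The first instance is a chain in which every state initially prefers to stop. The decrease of the logit at one state is exponentiated in the weight of the next. Two bandit states act as a clock, which later makes going preferable everywhere. The end of the chain is the last state to change its preference, and by then its weight is too small to undo the damage.

**Theorem 6 (Lower bound for experience replay).** *Fix $\alpha\in[0,1)$, $\tau>0$, $\gamma_0\in(0,1)$ and $m\ge1$. There are constants $c>0$ and $n_0$ with the following property. For all sufficiently large $N$ and all $\gamma\in[\gamma_0,1)$, there is a two-action MDP with $N+3$ states and depth $N+1$ on which every window rule and every persistent rule with parameter $m$ satisfies*

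$$
\eta^*-\eta(\pi_k)\ge c\,\gamma^N/N\qquad\text{for all }k\le\operatorname{tow}(N-n_0-1).
$$

*Proof.* All constants, including the threshold for $N$, depend only on $\alpha,\tau,\gamma_0,m$. Choose $C\ge1$ such that

$$
\tfrac18\tau\gamma_0(1-\alpha)\big(2^{m+3}e^{3\tau}\big)^{-j}\ge e^{-Cj}\qquad\text{for all }j\ge1 .
$$

Put $n_0=\lceil80C/(\tau\gamma_0)\rceil$, $n=N-n_0$, $\xi=1/(8N)$ and $h=\xi/(3\tau)$. For large $N$ we have $h\le1$. Define

$$
q_i=\begin{cases}1/2,&i\le n_0,\\ 8^{-(i-n_0)},&n_0<i\le N,\end{cases}
\qquad
a_i=\begin{cases}3/4+(N-i)\xi,&i<N,\\ \sigma(30),&i=N.\end{cases}
$$

*The MDP.* The states are $1,\dots,N,y,z,\bot$, with $\nu(1)=1/2$ and $\nu(y)=\nu(z)=1/4$.

- At $y$ and $z$, both actions lead to $\bot$. Stopping pays $0$. Going pays $1$ at $y$ and $h$ at $z$.
- At $N$, stopping pays $r_N=\gamma ha_N$. Going pays $0$ and leads to $z$.
- At $i<N$, stopping pays $r_i=\gamma(1-q_i)r_{i+1}+\frac12\gamma q_i(1+ha_i)\in[0,1]$. Going pays $0$, and leads to $i+1$ with probability $1-q_i$ and to each of $y,z$ with probability $q_i/2$.

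Since $V_k(i)=r_i+p_k(i)G_k(i)$, we have $G_k(N)=\gamma h(p_k(z)-a_N)$ and, for $i<N$,

$$
G_k(i)=\gamma(1-q_i)p_k(i+1)G_k(i+1)+\frac{\gamma q_i}{2}\Big[h\big(p_k(z)-a_i\big)-\big(1-p_k(y)\big)\Big].\tag{6}
$$

The visitation frequencies on the chain satisfy

$$
\rho_k(i)=\frac12\prod_{l<i}\gamma(1-q_l)p_k(l),\qquad\text{and hence}\qquad w_k(i)\le\prod_{l<i}\frac1{p_k(l)}.\tag{7}
$$

Every policy has $\rho^\pi(y),\rho^\pi(z)\in[1/4,3/4]$, so the weights at $y$ and $z$ lie in $[1/3,3]$. Each update therefore raises $\phi(y)$ by an amount in $[\tau/3,3\tau]$, and $\phi(z)$ by an amount in $[\xi/9,\xi]$. In particular, it raises $p(z)$ by at most $\xi/4$. With $K_1=216N$ and $K_2=240N$,

$$
p_k(z)<\tfrac34\ \ (k\le8N),\qquad p_k(z)>\tfrac78\ \ (k\ge K_1),\qquad p_k(z)\le a_N\ \ (k\le K_2).\tag{8}
$$

Write $\Delta_k(i)=\phi_k(i)-\phi_{k+1}(i)$.

*Step 1: the first $n+1$ updates build a tower.* For $k\le n$, backward induction in (6) gives

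$$
G_k(i)\le-\tfrac14\gamma q_ie^{-3\tau k}\qquad(i\le N).
$$

The base case $i=N$ holds for large $N$, because $G_k(N)\le-\gamma h/5$ and $q_N=8^{-n}$. Thus each $\rho_k(i)$ is nonincreasing during these updates. Both kinds of rule give weight at least $2^{-mk}$ to policies older than $\pi_k$. By (5) and (7), for $1\le k\le n$,

$$
w_k(i)\ge(1-\alpha)2^{-mk}\frac{\rho_{k-1}(i)}{\rho_k(i)}\ge(1-\alpha)2^{-mk}\exp\Big(\frac12\sum_{l<i}\Delta_{k-1}(l)\Big).
$$

Put $x_0=\frac12\sum_{l\le n_0}\Delta_0(l)$ and $x_j=\frac12\Delta_j(n_0+j)$ for $1\le j\le n$. Since $w_0=1$, we have $x_0\ge n_0\tau\gamma_0/16\ge5C$. The last two displays and the choice of $C$ give $x_j\ge\exp(x_{j-1}-Cj)$.

It follows by induction that $x_j\ge\operatorname{tow}(j)+4C(j+1)$. Indeed, this bound for $j-1$ gives $x_j\ge\operatorname{tow}(j)e^{3Cj}\ge\operatorname{tow}(j)+8Cj$. Therefore

$$
\phi_{n+1}(n_0+j)\le-2\operatorname{tow}(j)\qquad(1\le j\le n).\tag{9}
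$$

By (8), $G_k(N)\le0$ for $k\le K_2$, so

$$
\phi_k(N)\le-2\operatorname{tow}(n)\qquad(n<k\le K_2).\tag{10}
$$

Call a time $k$ *locked* if $\phi_k(N)\le-\operatorname{tow}(n)$.

*Step 2: the clock determines the signs.* Let $\omega=\gamma_0q_Nh\xi/32=e^{-O(N)}$. We prove two statements.

(i) If $k$ is locked, $i<N$ and $p_k(z)\ge a_i+\xi/4$, then $G_k(l)\ge\omega$ for $i\le l<N$.

By (8) we have $k>8N$, so $1-p_k(y)\le e^{-8\tau N/3}\le h\xi/8$. The second term of (6) at $l$ is then at least $2\omega$. The first term is at least $-e^{-\operatorname{tow}(n)}\ge-\omega$ for $l=N-1$, and it is nonnegative for smaller $l$ by backward induction.

(ii) If $n_0<i<N$ and $p_k(z)\le a_i+\xi/2$, then $G_k(l)\le-\omega$ for all $l<i$.

In this case $G_k(N)\le0$, and unrolling (6) gives

$$
G_k(i)\le\tfrac12\gamma h\xi\,q_i\sum_{r\ge0}8^{-r}\big(r+\tfrac12\big)\le\tfrac12\gamma h\xi\,q_i .
$$

For $l<i$, the bracket in (6) is at most $-h\xi/2$. Since $q_{i-1}\ge4q_i$, we get $G_k(i-1)\le-\frac12\gamma h\xi q_i\le-\omega$. Backward induction handles the smaller $l$.

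By (i) and (8), all of $p(1),\dots,p(N-1)$ increase at every locked time $k\ge K_1$.

*Step 3: the weight of the last state collapses.* Suppose that $k\ge K_2$ and that all times in $(n,k]$ are locked. We claim that

$$
w_k(N)\le\operatorname{tow}(n-1).\tag{11}
$$

For a window rule, note that $\rho_j(N)$ is nondecreasing for $j\in[K_1,k]$, and this interval contains $[k-m,k]$. Hence $w_k(N)\le1$.

For a persistent rule, we first show that the second half of the chain has recovered. Let $i_0=n_0+\lceil n/2\rceil$, and fix $i_0\le i<N$. Let $t$ be the last time with $p_t(z)\le a_i+\xi/2$. Then $p_t(z)\ge a_i+\xi/4$ and $8N<t<K_1$.

By (ii), for $l\le i$ the ratio $E_j(l)=\rho_0(l)/\rho_j(l)=\prod_{l'<l}(2p_j(l'))^{-1}$ is nondecreasing in $j\le t$. Hence

$$
(1-\alpha)2^{-mj}E_j(l)\le w_j(l)\le E_j(l)\qquad(j\le t,\ l\le i).
$$

By (9) and (ii), $E_{t-1}(i-1)\ge\operatorname{tow}(\lceil n/2\rceil-2)$. Using (ii) again,

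$$
\Delta_{t-1}(i-1)\ge e^{-O(N)}\operatorname{tow}(\lceil n/2\rceil-2)\ge2N^2 .
$$

Thus $E_t(i)\ge e^{N^2}E_{t-1}(i)$ by (5). Since $G_t(i)\ge\omega$ by (i), the update at time $t$ outweighs all earlier ones:

$$
\phi_{t+1}(i)\ge\tau E_{t-1}(i)\Big[\omega(1-\alpha)2^{-mt}e^{N^2}-t\Big]\ge0 .
$$

By (i), this logit keeps increasing up to time $k$, so $p_k(i)\ge1/2$.

For the first half of the chain, put $B_l=\max_{j\le K_1}\prod_{l'<l}p_j(l')^{-1}$. By (7), $|\phi_j(l)|\le\tau K_1B_l$ for $j\le K_1$, so $B_{l+1}\le2B_le^{\tau K_1B_l}$. The numbers $v_l=2\tau K_1B_l$ are at least $5$ for large $N$, and so $v_{l+1}\le2v_le^{v_l/2}\le e^{v_l}$. Hence

$$
B_{i_0}\le\exp^{(i_0-1)}(2\tau K_1)\le\operatorname{tow}(n-2)
$$

for large $N$. These probabilities increase from time $K_1$ to time $k$. So (7) gives $w_k(N)\le2^NB_{i_0}\le\operatorname{tow}(n-1)$, which proves (11).

*Step 4: conclusion.* From time $K_2$ on, and while the lock holds, (11) shows that each update raises $\phi(N)$ by at most $\tau h\operatorname{tow}(n-1)\le\operatorname{tow}(n-1)$. Since $\operatorname{tow}(n-1)^2\le\operatorname{tow}(n)$, induction from (10) shows that every time in $(n,\operatorname{tow}(n-1)]$ is locked. In particular, $p_k(N)\le1/2$ for all $k\le\operatorname{tow}(n-1)$.

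Let $\tilde\pi$ be uniform at $N$ and go everywhere else. Its gaps $\tilde G$ are positive by (6). Backward induction gives $p_k(i)G_k(i)\le\tilde\pi(\text{go}|i)\tilde G(i)$, so $\eta(\pi_k)\le\eta(\tilde\pi)$. The return of the policy that always goes exceeds $\eta(\tilde\pi)$ by

$$
\tfrac14\gamma^Nh(1-a_N)\prod_{l<N}(1-q_l)\ \ge\ 2^{-n_0-3}\big(1-\sigma(30)\big)\frac{\gamma^N}{24\tau N}.\qquad∎
$$

**Remark 7.** Take $\gamma=1-1/N$ and $\varepsilon=c/(5N)$. By (2), on-policy NPG needs $O(N^3)$ updates on this MDP. With any fixed $\alpha<1$, it needs more than $\operatorname{tow}(N-O(1))$. For window rules and $\alpha>0$, Theorem 5(b) bounds the height by $N+\log^*N+O(1)$. So in the worst case, each step of the episode costs one exponential.

A small trust region does not detect the problem. If $\tau\le\delta/H^2$, then by Lemma 1 every update satisfies the on-policy constraint of radius $\delta$, and decreases neither the surrogate nor the return.

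### 4.2 NPG with Arbitrary Behavior Policies

The bound of Iwaki and Asada allows any behavior policy at each update. In this generality the cascade can be restarted once for each state of the chain, and the tower heights add up.

**Theorem 8 (Matching lower bound).** *Fix $\alpha\in[0,1)$, $\tau>0$ and $\gamma\in(0,1)$. For all sufficiently large $N$, there are a deterministic two-action MDP with $N+2$ states and a sequence of deterministic behavior policies, changing fewer than $N$ times, such that*

$$
\eta^*-\eta(\pi_k)\ge\gamma^N/4\qquad\text{for all }k\le\operatorname{tow}\big((N-3)(N-4)/2\big).
$$

*Proof.* The states are $0,\dots,N,\bot$, and the start state is $0$. Put $g=1/(4N)$. At $i<N$, going pays $0$ and leads to $i+1$, while stopping pays $\gamma^{N-i}\big(\frac12+(N-i)g\big)$. At $N$, going pays $1$, stopping pays $0$, and both lead to $\bot$. Thus $\eta^*=\gamma^N$.

The scaled gaps $\hat G_k(i)=\gamma^{i-N}G_k(i)$ lie in $[-1,1]$ and satisfy

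$$
\hat G_k(N-1)=p_k(N)-\tfrac12-g,\qquad \hat G_k(i)=p_k(i+1)\hat G_k(i+1)-g\quad(i<N-1).
$$

Consequently, for $1\le t<N$,

$$
p_k(t)\le g/2\quad\Longrightarrow\quad\hat G_k(i)\le-g/2\ \text{ for all }i<t.\tag{12}
$$

Let $\beta^{[t]}$ go at the states below $t$ and stop elsewhere. Under this behavior policy,

$$
w_k(i)\ge(1-\alpha)\prod_{l<i}p_k(l)^{-1}\quad(i\le t),\qquad w_k(i)=\alpha\quad(i>t).
$$

Put $\kappa=\tau(1-\alpha)\gamma^Ng/2=e^{-O(N)}$ and $M_*=\exp(2^{N/3})$.

*Start.* Use $\beta^{[N]}$ for two updates. For $i<N$ we have $\hat G_0(i)\le-g$ and $w_0(i)\ge(1-\alpha)2^i$. Hence $\phi_1(N-1)$ and $\phi_1(N-3)$ are at most $-2^{N/2}$ for large $N$. By (12) with $t=N-1$,

$$
\phi_2(N-2)\le-\kappa\exp(2^{N/2})\le-M_*,\qquad\phi_2(i)\le0\quad(i<N-2).
$$

*Stages.* Suppose that at some time $\phi(t)\le-M$, where $2\le t\le N-2$ and $M\ge M_*$, and that $\phi(i)\le0$ for $i<t$. Use $\beta^{[t-1]}$ for the next $J=\lfloor M/(2\tau)\rfloor$ updates.

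The weight at $t$ is $\alpha\le1$, so $\phi(t)\le-M/2$ throughout, and (12) applies. Each update therefore lowers $\phi(0)$ by at least $\kappa$, and lowers $\phi(i)$ by at least $\kappa e^{-\phi(i-1)}$ for $0<i<t$.

After $\lceil2\kappa^{-1}\log M\rceil$ updates we have $\phi(0)\le-2\log M$. For $x\ge\log M$, we have $\kappa e^{2x}\ge\kappa Me^x\ge2e^x$. So, after $i<t$ further updates, $\phi(i)\le-2\exp^{(i)}(\log M)$. All these updates fit in the stage, because $\lceil2\kappa^{-1}\log M\rceil+N\le J$ for large $N$ and all $M\ge M_*$.

At the end of the stage, the hypothesis therefore holds with $t-1$ in place of $t$ and $\exp^{(t-2)}(M)$ in place of $M$.

*End.* Run the stages $t=N-2,\dots,2$. They give $\phi(1)\le-M$, where

$$
M=\exp^{(r)}(M_*),\qquad r=\sum_{t=2}^{N-2}(t-2)=\frac{(N-3)(N-4)}2 .
$$

Use $\beta^{[0]}$ from then on. After $\lfloor M/(2\tau)\rfloor\ge\operatorname{tow}(r)$ more updates, we still have $G(0)<0$ by (12). The return is then at most the reward for stopping at $0$, which is $\frac34\gamma^N$. By Lemma 1, the same holds at all earlier times. ∎

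Theorems 5(a) and 8 determine the rate up to constant factors.

**Corollary 9 (Worst-case rate).** *Fix $\alpha\in(0,1)$, $\tau>0$, $\gamma\in(0,1)$ and $A_{\max}\ge2$. Let $\mathcal E(k)$ be the supremum of $\eta^*-\eta(\pi_k)$ over all finite MDPs with at most $A_{\max}$ actions and all sequences of behavior policies. For all sufficiently large $k$,*

$$
\frac{\gamma^5}{4}\,\gamma^{\sqrt{2\log^*k}}\ \le\ \mathcal E(k)\ \le\ \frac{2}{\gamma^3(1-\gamma)}\,\gamma^{\sqrt{2\log^*k}} .
$$

*Proof.* Let $\ell=\log^*k$, so that $\operatorname{tow}(\ell-1)<k\le\operatorname{tow}(\ell)$. The lower bound is Theorem 8 with $N=\lceil\sqrt{2\ell}\rceil+4$.

For the upper bound, take $d=\lfloor\sqrt{2\ell}\rfloor-2$ and $\varepsilon=2H\gamma^d$. Then $d(d+3)/2\le\ell-1-\sqrt{\ell/2}$. We may choose $\Lambda=e^{O(\sqrt\ell)}$, so $\log^*\Lambda\le\sqrt{\ell/2}$ for large $\ell$. Theorem 5(a) gives $T(\varepsilon)\le\operatorname{tow}(\ell-1)<k$. ∎

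**Remark 10.** The slowdown can be removed without discarding the off-policy data. If $\alpha>0$ and the Fisher matrix is also averaged over $\mu_k$, the proof of Lemma 1 gives (3) with $w_k\equiv1$. The rate (2) then holds for all behavior policies. Alternatively, capping the weights at a constant $W\ge1$ gives the quasi-polynomial dependence on $1/\varepsilon$ in Corollary 3.

## 5. Related Works

The surrogate and the metric studied here are due to Iwaki and Asada (2017), who built on the bounds of Kakade and Langford (2002), Pirotta et al. (2013) and Schulman et al. (2015). Gu et al. (2017) and Queeney et al. (2021) gave other improvement bounds with off-policy data. These bounds concern a single update.

For on-policy NPG, Agarwal et al. (2021) derived the closed form that Lemma 1 extends, together with the rate (2). Xiao (2022) obtained linear rates with increasing step sizes. The view of mirror descent as averaging action values appears in Vieillard et al. (2020), and Nanda and Chen (2026) combined it with monotonicity, as we do in Lemma 2. In these works the user chooses the step sizes. In (3) the iterates generate them.

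Laroche and Tachet des Combes (2021) studied direct and softmax policy updates with arbitrary state weights and no Fisher preconditioning. They proved monotonicity and convergence, with rates that hold after an initial period. For the preconditioned update, our results show that these two properties are compatible with a non-elementary delay.

The closest published lower bound is that of Li et al. (2023). They showed that the ordinary softmax policy gradient can need $|\mathcal S|^{2^{\Omega(H)}}$ updates, in contrast to NPG. We borrow from them the idea of a chain whose states favor a wrong action until their successors have improved. Their delay comes from updates that are too small, and it occurs with a uniform initial distribution. Ours comes from updates that are too large. It is far longer, but by Corollary 3 it needs states whose initial probability is zero or extremely small.

## 6. Conclusion and Outlook

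We determined the worst-case convergence rate of NPG with a mixture gradient and an on-policy Fisher matrix. For every strict mixture, monotonic improvement survives, but the rate changes from $O(1/k)$ to $\Theta\big(\gamma^{\sqrt{2\log^*k}}\big)$. Standard replay rules already need a tower of updates, and for sliding buffers on episodic problems we found its height up to lower-order terms. Averaging the Fisher matrix over the same mixture as the gradient restores the on-policy rate.

The analysis assumes exact gradients and a constant step size. It does not cover a damped Fisher matrix, or TRPO's rescaling of each step to the boundary of the trust region. It also remains open whether a standard replay rule on a general MDP can attain the quadratic tower height of Theorem 8.

## References

A. Agarwal, S. M. Kakade, J. D. Lee and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 22, 2021.

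S. Gu, T. Lillicrap, Z. Ghahramani, R. E. Turner, B. Schölkopf and S. Levine. Interpolated policy gradient: Merging on-policy and off-policy gradient estimation for deep reinforcement learning. *NeurIPS*, 2017.

R. Iwaki and M. Asada. On- and off-policy monotonic policy improvement. arXiv:1710.03442, 2017.

S. Kakade. A natural policy gradient. *NeurIPS*, 2001.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

R. Laroche and R. Tachet des Combes. Dr Jekyll and Mr Hyde: The strange case of off-policy policy updates. *NeurIPS*, 2021.

G. Li, Y. Wei, Y. Chi and Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 2023. arXiv:2102.11270.

L.-J. Lin. Self-improving reactive agents based on reinforcement learning, planning and teaching. *Machine Learning*, 8, 1992.

P. Nanda and Z. Chen. Natural policy gradient as doubly smoothed policy iteration: A Bellman-operator framework. arXiv:2605.10671, 2026.

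M. Pirotta, M. Restelli, A. Pecorino and D. Calandriello. Safe policy iteration. *ICML*, 2013.

J. Queeney, I. C. Paschalidis and C. G. Cassandras. Generalized proximal policy optimization with sample reuse. *NeurIPS*, 2021.

J. Schulman, S. Levine, P. Moritz, M. Jordan and P. Abbeel. Trust region policy optimization. *ICML*, 2015.

N. Vieillard, T. Kozuno, B. Scherrer, O. Pietquin, R. Munos and M. Geist. Leverage the average: An analysis of KL regularization in reinforcement learning. *NeurIPS*, 2020.

L. Xiao. On the convergence rates of policy gradient methods. *JMLR*, 23, 2022.
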